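# Learning Symbolic Automata over Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear arithmetic is the standard example of an alphabet theory for symbolic automata, but the cost of learning such automata is poorly understood when characters are vectors of many numbers. We show that this cost is governed by the number $r$ of conjunctions used at a state. For every fixed $r$, we give a polynomial-time algorithm that works in any dimension and allows the conjunctions to overlap. With $n$ inequalities per state, it asks about $n^r$ queries. We then show that, under a standard assumption on pseudorandom generators, every polynomial-time learner needs $\Omega(n^{r-1})$ queries. This holds for automata with three states, and for membership queries of arbitrary precision. Polynomial-time learning is therefore possible exactly when $r$ is bounded. Finally, we show that efficient learnability is lost when two simple classes of arithmetic predicates are combined over shared variables.

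## 1 Introduction

Angluin's $L^*$ algorithm [2] learns a finite automaton from membership and equivalence queries, at a cost that grows with the alphabet. Symbolic finite automata (s-FAs) handle large and infinite alphabets by labeling transitions with predicates. Drews and D'Antoni [14] proposed to explain the learnability of s-FAs through that of their alphabet theory, and showed that products and disjoint unions preserve it. Their motivating theory is linear arithmetic. For this theory, however, they obtain only termination, by enumeration.

Efficient algorithms are now known for one variable [19], for a fixed number of variables [8], and, in the PAC model, for polyhedra that lie apart from each other [22]. These results do not cover a guard that is the disjunction of two overlapping conjunctions in many variables.

There are two reasons to expect such guards to be easy. A learner that can query arbitrary rational points can locate a boundary by binary search and compute its equation. Moreover, over Boolean variables, a disjunction of $r$ conjunctions is learnable in time $2^{O(r)}$ times a fixed polynomial [9].

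We show that linear arithmetic behaves differently. Suppose that each state has $r$ conjunctive guards, with $n$ inequalities in total, and a default transition. Up to factors polynomial in the other parameters, the number of queries an efficient learner needs lies between
$$n^{r-1}\quad\text{and}\quad n^{r}.$$
The upper bound is unconditional. The lower bound assumes local pseudorandom generators with polynomial stretch. It comes from overlap: $r-1$ known polyhedra can hide the unknown faces of one more, which then shows through at $\Theta(n^{r-1})$ separate places.

The paper contributes the following.

- An exact learning algorithm for these automata, polynomial for each fixed $r$, that accepts arbitrary counterexamples. It extends to all Boolean combinations of $r$ conjunctions when counterexamples avoid the boundary hyperplanes (§3).
- A lower bound that matches its exponent to within one, and the resulting characterization of the polynomial-time cases (§4).
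- Limits on composing efficient learners, for shared variables and for weighted automata (§4.3).

## 2 Preliminaries

Characters are points of $\mathbb Q^d$. A *constraint* is an inequality $h\le0$, where $h$ is a nonconstant affine function with integer coefficients. A *polyhedron* is the set defined by a finite conjunction of constraints. Polyhedra are closed, and may be unbounded or lower-dimensional. We identify sets with their indicator functions.

An s-FA has finitely many states and transitions, and each transition is guarded by a Boolean combination of constraints. Our s-FAs are deterministic and complete: each state and character determine exactly one successor. As in [14], transitions with the same source and target may have overlapping guards.

**Definition 1 (Width).** An s-FA has *width $r$* if, for each state, there are at most $r$ polyhedra of which all its outgoing guards are Boolean combinations. It is *disjunctive* if each of these polyhedra guards one transition, and one further default transition is taken when none of them holds.

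Every s-FA has some finite width.

*Example 1.* A monitor that raises an alarm as soon as a vector of readings leaves the union of $r$ polyhedral operating regions is disjunctive of width $r$, however many constraints the regions have.

We write $q$ for the number of states of the target, $n$ for the largest total number of constraints in the polyhedra of a state, and $b$ for the bit length of the coefficients. We write $\ell$ for the bit length of the longest counterexample. The learner is told $d$, $r$ and $b$.

**Definition 2 (Teachers).** A teacher for a language $L$ answers membership queries. On an equivalence query, an *arbitrary* teacher returns any word on which the hypothesis is wrong, and accepts if there is none. A word is *generic* if none of its characters lies on the hyperplane $h=0$ of a target constraint. A *generic* teacher behaves in the same way, but considers only generic words.

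A learner for a fixed width is *efficient* if its running time is polynomial in $q,n,d,b,\ell$.

## 3 Learning Algorithm

An observation table reduces the automaton to a small number of subsets of $\mathbb Q^d$. We then learn these subsets from the parts of their boundaries that queries can see. We never determine which constraints belong to the same polyhedron.

### 3.1 Observation Table

For words $s,e$, the *slice* $X_{s,e}$ is $\{a\in\mathbb Q^d: sae\in L\}$. It is a Boolean combination of the polyhedra at the state reached by $s$. If the target is disjunctive, it is a union of some of them or the complement of such a union.

A *guard learner* maintains a formula for an unknown set and updates it, using membership queries, whenever it receives a counterexample. It has *bound* $\beta$ if it can receive at most $\beta$ counterexamples. The following reduction is a variant of that of Argyros and D'Antoni [5], with counterexamples processed as in [26].

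**Lemma 1 (Reduction to slices).** Given guard learners of bound $\beta$ for all slices, $L$ can be learned with at most $q+q^2\beta$ equivalence queries. Every counterexample passed to a guard learner is a character of one of the teacher's counterexamples.

*Proof.* Maintain sets of words $S$ and $E$, both initially $\{\epsilon\}$. Let $row(w)=(L(we))_{e\in E}$. The words of $S$ will have distinct rows. For each $(s,e)\in S\times E$, run a guard learner for $X_{s,e}$, and call its current formula $H_{s,e}$.

The hypothesis has states $S$, initial state $\epsilon$, and final states $S\cap L$. On reading $a$ in state $s$, it moves to the state whose row is $(H_{s,e}(a))_{e\in E}$. If there is none, it stays in $s$.

Let $a_1\cdots a_m$ be a counterexample and $s_0,\dots,s_m$ its run. The values $L(s_ia_{i+1}\cdots a_m)$ differ at $i=0$ and $i=m$. We can therefore find a move $s\xrightarrow{a}s'$ of the run and a suffix $v$ with $L(sav)\ne L(s'v)$. Query $row(sa)$ and apply the first case that holds.

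1. If $H_{s,e}(a)\neq L(sae)$ for some $e\in E$, pass $a$ to that guard learner.
2. If $row(sa)$ is not the row of a word in $S$, add $sa$ to $S$.
3. Otherwise $row(sa)=row(s')$. Add $v$ to $E$ and $sa$ to $S$.

Rows stay distinct, so $|E|\le|S|\le q$. Cases 2 and 3 occur at most $q-1$ times in total, and case 1 occurs at most $q^2\beta$ times. ∎

### 3.2 Separating Predicates

A teacher may return only vertices of a guard, where binary search need not reveal a facet. We move away from such points by infinitesimal steps toward other counterexamples.

**Definition 3 (Flag).** A *flag* is a sequence $y=(y_0,\dots,y_m)$ of points. It *spans* their affine hull, a *flat* denoted $\mathrm{aff}(y)$. The *sign* of an affine function $g$ at $y$ is the sign of the first nonzero value among $g(y_0),\dots,g(y_m)$, or zero if there is none.

Signs determine whether a flag belongs to a Boolean combination of polyhedra. Writing $y\cdot y'$ for concatenation, we have for every polyhedron $P$
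$$y\in P\text{ and }y'\in P\implies y\cdot y'\in P. \tag{1}$$
Deleting a point that lies in the affine hull of its predecessors changes no sign. We always do so, and flags then have at most $d+1$ points.

In this section "polynomial" means polynomial in $d$, $b$ and the bit length of the given points. Put
$$\bar y=\frac{\sum_j\eta^jy_j}{\sum_j\eta^j}.$$
If $g$ has coefficients of polynomial bit length, then all nonzero values $|g(y_j)|$ lie between $2^{-p}$ and $2^p$ for a polynomial $p$. For $\eta=2^{-2p-2}$, the first nonzero term dominates, so $g$ has the same sign at $\bar y$ as at $y$. Membership of a flag thus costs one query.

**Lemma 2 (Finding a wall).** Let $X$ be a Boolean combination of polyhedra $P_1,\dots,P_r$. Let $y$ span $F$, and let $x\in F$ be a point near which $X$ is constant, with $X(x)\ne X(y)$. A polynomial-time procedure $\mathrm{Wall}(x,y)$ uses membership queries to compute, up to a positive factor, the restriction to $F$ of a function $h$ such that

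- $h\le0$ is a constraint of some $P_i$ that meets the segment $[x,\bar y]$;
- $h$ has opposite nonzero signs at $x$ and $y$.

If $X=\bigcup_iP_i$ and $x\notin X$, then $h(x)>0$.

*Proof.* Choose $\eta$ so that $\bar y$ and $y$ give the same sign to every constraint function, and to every function $h(x)h'-h'(x)h$ formed from two constraint functions. If any of these vanishes at $\bar y$, it vanishes on $F$.

*Locating a crossing.* Parametrize the segment by $x+\tau(\bar y-x)$. Call $\tau\in[0,1]$ a *breakpoint* if some constraint function vanishes there without vanishing on the whole segment. Breakpoints have denominators at most some known $D$ of polynomial bit length, and $1$ is not a breakpoint.

Take $2^J>4D^2$. Perform binary search on the grid consisting of $0$, $1$ and the odd multiples of $2^{-J}$. We obtain adjacent grid points with values $X(x)$ and $X(y)$, in that order. The closed interval between them contains exactly one breakpoint, which continued fractions recover [27, Ch. 6]. It is interior to the interval, because the only grid point that can be a breakpoint is $0$, and $X$ is constant near $x$. Let $z$ be the corresponding point.

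The values of $X$ just before and just after $z$ differ. On exactly one side, therefore, the value differs from $X(z)$, and one query tells us which. Polyhedra are closed, so points near $z$ belong only to polyhedra containing $z$. On that side the segment must leave some $P_i$ that contains $z$. Hence a constraint function $h$ of $P_i$ vanishes at $z$ and is positive on that side. This gives both stated properties and the sign of $h(x)$. In the case of a union with $x\notin X$, closedness gives $z\in X$, so $h(x)>0$.

*Computing the wall.* Suppose another constraint function $h'$ vanishes at $z$. Then $h(x)h'-h'(x)h$ vanishes at $x$ and $z$, hence at $\bar y$, hence on $F$. So $h'$ is a multiple of $h$ on $F$. Constraint functions that do not vanish at $z$ keep their signs in a ball around $z$ whose radius is known and has polynomial bit length. Within this ball and within $F$, membership in $X$ depends only on the sign of $h$.

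For each $j$, consider the line
$$z+\rho(y_j-z)+\tau(x-z).$$
Along it, $h$ vanishes at $\tau_j=-\rho\,h(y_j)/h(x)$. We can choose $0<\rho\ll\rho'$ of polynomial bit length so that $|\tau_j|<\rho'$ and the part of the line with $|\tau|\le\rho'$ lies in the ball. Binary search and continued fractions give $\tau_j$, and hence $h(y_j)/h(x)$. These ratios and the sign of $h(x)$ determine $h$ on $F$ up to a positive factor. ∎

### 3.3 Algorithm Description

We first learn a union $X=P_1\cup\dots\cup P_r$. The learner stores a set of flats, initially empty. For each stored flat $F$ it keeps:

- a nonempty list of *witnesses*, which are flags in $X$ that span $F$, the first of which is called $y_F$;
- a set of *clauses*, each a disjunction of closed halfspaces of $F$.

The hypothesis accepts $x$ if $x$ lies in some stored $F$ and satisfies all clauses of $F$. Every witness of $F$ always satisfies every current clause of $F$.

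**Algorithm 1** Learning a union of polyhedra

```
on a positive counterexample x:
    y := (x)
    while some stored F is not contained in aff(y) and y·y_F ∈ X:
        y := y·y_F
    store aff(y), with no clauses, if it is new
    add y to the witnesses of aff(y)
    delete the clauses of aff(y) that y violates

on a negative counterexample x:
    choose a stored F that accepts x
    c := the empty clause
    while some witness y of F violates c:
        add the halfspace Wall(x, y) ≤ 0 to c
    add c to the clauses of F
```

**Lemma 3 (Unions).** Algorithm 1 has bound $3r(d+1)(n+1)^r$. It asks $\mathrm{poly}(r,d,b,\ell)$ membership queries per counterexample.

*Proof.* *There are at most $r(d+1)$ flats.* Assign each stored $F$ to a polyhedron containing $y_F$. Suppose a new flat $F$ is assigned to $P_i$, and $F'$ is an earlier flat assigned to $P_i$. By (1), $y_F\cdot y_{F'}\in X$. The loop has stopped, so $F'\subseteq F$. The flats assigned to $P_i$ thus form a strictly increasing chain, which has at most $d+1$ members.

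*Clauses have at most $r$ halfspaces.* Since $X$ is closed, Lemma 2 applies to a negative counterexample $x$, and $x$ violates every halfspace put into $c$. If $y$ violates $c$, then so does the entire segment $[x,\bar y]$. The segment therefore misses every polyhedron that has already contributed to $c$, and the next halfspace comes from a new polyhedron.

*No clause is added to a flat twice.* A completed clause is violated by $x$, so it is not a current clause. It is satisfied by all witnesses, so it is not a deleted clause. Its halfspaces are restrictions of the $n$ target constraints. Each flat therefore receives at most $(n+1)^r$ clauses.

Every negative counterexample adds a clause. A positive counterexample $x$ that creates no flat lies in the stored flat $\mathrm{aff}(y)$ and violates one of its clauses. The flag $y$ starts with $x$, so it also violates that clause, which is deleted. In total there are at most $r(d+1)(1+2(n+1)^r)$ counterexamples.

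The first loop runs at most $d$ times and the second at most $r$ times. Flags consist of counterexamples only, so bit lengths do not accumulate. This gives the bound on membership queries. ∎

**Lemma 4 (Boolean combinations).** With generic counterexamples, any Boolean combination $X$ of $r$ polyhedra has a guard learner of bound $(n+1)^r$ that calls Wall at most once per counterexample.

*Proof.* Maintain an ordered tree whose edges carry open halfspaces. The *region* of a node is the intersection of the halfspaces on its path from the root. Each node has a witness point that lies in its region and in none of the halfspaces leading to its children. The first counterexample becomes the witness of the root.

To classify $x$, repeatedly move to the first child whose halfspace contains $x$. When there is none, output $X(w)$, where $w$ is the witness of the current node.

Suppose this answer is wrong. Let $e_1,\dots,e_d$ be the unit vectors and compute
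$$h=\mathrm{Wall}\big(x,(w,w+e_1,\dots,w+e_d)\big).$$
Lemma 2 applies because $x$ and $w$ are generic. Exactly one of them satisfies $h>0$. Create a child with this halfspace and this point as its witness. Make the other point the witness of the current node. The invariant is preserved.

Neither point belonged to the halfspace of an existing child, so the new halfspace differs from those. Each node thus has at most $n$ children. The searched segment lies in the region of the node, so $h$ comes from a polyhedron that has not contributed to the path. The depth is therefore at most $r$. Each counterexample creates a node, and there are at most $(n+1)^r$ nodes. ∎

**Theorem 1 (Upper bound).** Disjunctive s-FAs of width $r$ are learnable from an arbitrary teacher, and all s-FAs of width $r$ are learnable from a generic teacher, using

- $O(q^2rd\,(n+1)^r)$ equivalence queries, whose hypotheses are s-FAs;
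- $(n+1)^r\,\mathrm{poly}(q,r,d,b,\ell)$ membership queries;
- time $(n+1)^{O(r)}\,\mathrm{poly}(q,d,b,\ell)$.

*Proof.* The second claim follows from Lemmas 1 and 4. For the first, we do not know whether a slice or its complement is a union, so we run a copy of Algorithm 1 for each possibility. The copies take turns: one supplies the hypothesis and processes the next counterexample, and then the other does. A copy is discarded if it exceeds $r(d+1)$ flats or $r$ halfspaces in a clause, or if Wall fails to return a halfspace within its time bound. A correct copy is never discarded and receives at least every second counterexample. Lemmas 1 and 3 give the query bounds.

Each counterexample adds polynomially much data, and all computations are polynomial in the amount of stored data. This gives the time bound. ∎

### 3.4 Worked Example

Let $X=([0,2]\times[0,1])\cup([0,1]\times[0,2])$. The positive counterexamples $(2,0)$, $(0,2)$ and $(2,1)$ create three flats: a point, a line and the plane. The plane has the witness $y=((2,1),(2,0),(0,2))$ and no clauses, so the hypothesis accepts everything.

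The negative counterexample $x=(3/2,3/2)$ produces the clause $x_2\le1$. Next, the positive counterexample $(1,2)$ extends to the witness $y'=((1,2),(0,2),(2,0))$, which deletes this clause. If $x$ is returned again, the search toward $y$ finds $x_2\le1$ and the search toward $y'$ finds $x_1\le1$. The resulting clause $x_2\le1\vee x_1\le1$ removes the missing corner and is never deleted.

## 4 Learnability

We now show that the exponent in Theorem 1 is nearly optimal. The bound must concern efficient learners. For fixed $r$ there are only $2^{O(ndb)}$ unions of $r$ polyhedra, so the halving algorithm [23], given unlimited time, identifies one with $O(ndb)$ equivalence queries.

**Assumption (Local generators).** There are constants $k_0$ and $0<\tau\le1$, and maps from $\lambda_0$ bits to at least $\lambda_0^{1+\tau}$ bits, with two properties. Each output bit depends on at most $k_0$ input bits. No polynomial-size circuit family distinguishes the output on a uniform input from a uniform string with non-negligible advantage.

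This is the usual assumption of a pseudorandom generator in $\mathrm{NC}^0$ with polynomial stretch [20, 21]. Goldreich's function [17] is the standard candidate.

### 4.1 A Pseudorandom Table

Cut the generator's output into $B=\lfloor\lambda_0^\tau\rfloor$ blocks of $\lambda_0$ bits, discarding the rest. Append the constant bits $0,1$ to the seed and to every block, and put $\lambda=\lambda_0+2$. Write $G_c(z)$ for block $c$ on the extended seed $z$.

Each bit of each block is a multiplexer applied to $k_0$ seed bits and $2^{k_0}$ constant bits, the latter giving its truth table. So, with $k=k_0+2^{k_0}$, there are a fixed predicate $R$ and tables $\Gamma_j:[B]\times[\lambda]\to[\lambda]$ such that
$$G_c(z)_i=R\big(z_{\Gamma_1(c,i)},\dots,z_{\Gamma_k(c,i)}\big).$$

Fix constants $r\ge2$ and $t$, and put $N=B^t$ and $T=t(r-1)$. Identify a tuple $\mathbf a\in\{0,\dots,N-1\}^{r-1}$ with its sequence of base-$B$ digits $(c_1,\dots,c_T)$. Following Goldreich, Goldwasser and Micali [18], define
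$$F_z(\mathbf a)=\big(G_{c_1}(G_{c_2}(\cdots G_{c_T}(z)\cdots))\big)_1 .$$

For a uniform seed, the entire table of $F_z$, with $N^{r-1}$ entries, is pseudorandom. Indeed, it is computed by a tree of polynomially many calls to the generator. We may replace their outputs by uniform strings one at a time, starting at the root, and each replacement changes a distinguisher's acceptance probability negligibly.

For a given $\mathbf a$ and words $w$ over $[k]$ of length at most $T$, define
$$i_\epsilon=1,\qquad i_{wj}=\Gamma_j(c_{|w|+1},i_w).$$
These indices do not depend on $z$. Unfolding the definition gives
$$F_z(\mathbf a)=R^{(T)}\big((z_{i_w})_{|w|=T}\big), \tag{2}$$
where $R^{(T)}$ is the $T$-fold composition of $R$. It has a constant number $k^T$ of inputs.

### 4.2 Hiding the Table in a Guard

We use a pair of variables $(\xi_l,\zeta_l)$ for each $l\in[r-1]$. We also use *blocks* of variables: $u_m\in\mathbb Q^B$ for each $m\in[T]$, and $v_w\in\mathbb Q^\lambda$ for each word $w$ as above. Set
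$$\theta=\frac1{4k^T(3T+2+\lambda)},\qquad \delta_{l,a}=\zeta_l-2a\xi_l+a^2\quad(0\le a<N).$$
Each $\delta_{l,a}$ is affine. At $(\xi_l,\zeta_l)=(a',a'^2)$ it equals $(a-a')^2$.

The first $r-1$ polyhedra are the *masks*
$$M_l=\{\delta_{l,a}\ge\theta\text{ for all }a\}.$$
Next, let $K$ be the polyhedron given by the following constraints.

- **(K1)** Every entry of every block is at least $-\theta$, and every block sums to at most $1+\theta$.
- **(K2)** $u_{m,c}\ge1-\delta_{l,a}-\theta$, whenever digit position $m$ belongs to the $l$-th number and $a$ has digit $c$ in that position.
- **(K3)** $v_{\epsilon,1}\ge1-\theta$, and for all $|w|<T$ and all $j,c,i$,
$$v_{wj,\Gamma_j(c,i)}\ge v_{w,i}+u_{|w|+1,c}-1-\theta .$$

Nothing so far depends on the seed. The last polyhedron $Q_z$ adds to $K$ one constraint for each pattern $\pi=(\pi_w)_{|w|=T}$ with $R^{(T)}(\pi)=0$:
$$\sum_{|w|=T}\ \sum_{i:\,z_i=\pi_w}v_{w,i}\ \le\ k^T-\tfrac12 . \tag{3}$$
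Our guard is
$$X_z=M_1\cup\dots\cup M_{r-1}\cup Q_z .$$

The coefficients of (3) would reveal the seed. The next lemma shows that no query gives access to them: a query reveals at most one entry of the table.

**Lemma 5 (One entry per query).**

(i) Given $p\in K\setminus\bigcup_lM_l$, one can compute in polynomial time, without $z$, a tuple $\mathbf a$ such that $X_z(p)=F_z(\mathbf a)$. At all other points, $X_z(p)$ is computable without $z$.

(ii) Given $\mathbf a$, one can compute without $z$ a generic point $p(\mathbf a)$ with $X_z(p(\mathbf a))=F_z(\mathbf a)$.

*Proof.* (i) Points in a mask are positive, and the remaining points outside $K$ are negative. Now let $p\in K$ lie in no mask. For each $l$, choose $a_l$ with $\delta_{l,a_l}<\theta$, and let $c_m$ and $i_w$ be the digits and indices of this tuple.

By (K2), $u_{m,c_m}\ge1-2\theta$. By (K3) and induction on $|w|$,
$$v_{w,i_w}\ge1-(3|w|+1)\theta .$$
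Fix $w$ of length $T$ and a set $I\subseteq[\lambda]$. If $i_w\in I$, then (K1) gives
$$1-(3T+1+\lambda)\theta\ \le\ \sum_{i\in I}v_{w,i}\ \le\ 1+(1+\lambda)\theta .$$
If $i_w\notin I$, it gives
$$-\lambda\theta\ \le\ \sum_{i\in I}v_{w,i}\ \le\ (3T+2+\lambda)\theta .$$
By the choice of $\theta$, the left side of (3) is therefore within $1/4$ of the number of words $w$ of length $T$ with $z_{i_w}=\pi_w$. So (3) fails exactly when $\pi=(z_{i_w})_w$. By (2), $p\in Q_z$ if and only if $F_z(\mathbf a)=1$.

(ii) Put $(\xi_l,\zeta_l)=(a_l,a_l^2)$. Let $u_m$ be the unit vector at $c_m$, and $v_w$ the unit vector at $i_w$. All constraints (K1)–(K3) hold strictly. Each $\delta_{l,a}$ is a nonnegative integer and is zero exactly when $a=a_l$. Hence the point lies in no mask, and (i) recovers $\mathbf a$. The values $\delta_{l,a}$ and the left sides of (3) are integers, so no constraint is tight. ∎

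**Theorem 2 (Lower bound).** Assume local generators exist. For every $r\ge2$ and $\varepsilon>0$ there is a family of three-state disjunctive s-FAs of width $r$, with $n\to\infty$ and $d,b\le n^\varepsilon$, on which every efficient learner needs $\Omega(n^{r-1})$ queries.

This holds even if the learner is randomized with success probability $2/3$, its hypotheses are arbitrary circuits, and all counterexamples are generic and have length at most $n^\varepsilon$.

*Proof.* The automaton has $r$ transitions from its initial state to its final state, guarded by $M_1,\dots,M_{r-1},Q_z$. All default transitions lead to a rejecting sink. It accepts exactly the one-character words in $X_z$.

The masks and (K2) have $\Theta(N)$ constraints. There are $O(\lambda^2)$ constraints in (K1) and (K3), and a constant number in (3). The dimension is $O(\lambda)$. After clearing denominators, coefficients have $O(\log N+\log\lambda)$ bits, and each point $p(\mathbf a)$ has $O(\lambda+\log N)$ bits. For a sufficiently large constant $t$ we thus have $n=\Theta(N)$, and the other parameters are at most $n^\varepsilon$.

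Let $W=N^{r-1}$. Suppose that, for infinitely many $\lambda$, an efficient learner succeeds on all these targets with at most $W/8$ queries. We construct a distinguisher that receives a table $Y\in\{0,1\}^W$ and simulates the learner within its time bound.

- A membership query is answered by Lemma 5(i), with $Y$ in place of $F_z$. This reads at most one entry. Words of length other than one are rejected.
- On an equivalence query or a final output $H$, go through the unread entries in order, comparing $H(p(\mathbf a))$ with $Y_{\mathbf a}$. If the entries run out, accept. At the first disagreement, return $p(\mathbf a)$ as a counterexample, or reject if $H$ was the final output.
- Reject if the learner exceeds its time bound or $W/8$ queries.

Since $r$ and $t$ are constants, the distinguisher has size polynomial in $\lambda$.

If $Y$ is the table of $F_z$, every answer is a valid answer for the target. The distinguisher then accepts with probability at least $2/3$.

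If $Y$ is uniform, each comparison is a disagreement with probability $1/2$, whatever happened before. Acceptance requires at least $7W/8$ comparisons with at most $W/8$ disagreements. By the Chernoff bound this has probability $2^{-\Omega(W)}$. This contradicts the pseudorandomness of the table. ∎

**Definition 4 (Query exponent).** Let $\alpha(r)$ be the infimum of the numbers $\alpha$ such that some efficient learner for disjunctive s-FAs of width $r$ asks at most $n^\alpha\,\mathrm{poly}(q,d,b,\ell)$ queries.

**Corollary 1 (Learnability of linear arithmetic).** Assume local generators exist. Then
$$r-1\le\alpha(r)\le r\qquad\text{for every }r\ge2 .$$
For a nondecreasing function $\omega$, disjunctive s-FAs of width $\omega(n)$ are learnable in polynomial time if and only if $\omega$ is bounded. Both statements also hold for all s-FAs with a generic teacher.

*Proof.* Theorem 1 gives the upper bounds. A learner asking $O(n^\alpha(qdb\ell)^c)$ queries with $\alpha<r-1$ contradicts Theorem 2 once $\alpha+3c\varepsilon<r-1$. If $\omega$ is unbounded, its class contains all sufficiently large members of the hard family for every constant $r$, so no single polynomial suffices. ∎

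### 4.3 Composing Algebras

The product and disjoint union constructions of [14] give each component its own variables. Arithmetic guards also combine predicates over the *same* variables, and this does not preserve efficient learnability.

Group the variables into fixed disjoint pairs. Let $\mathcal C_1$ consist of the disjunctions that have one planar polyhedron for each pair. These are predicates of a product algebra. Let $\mathcal C_2$ consist of single polyhedra.

**Corollary 2 (Shared variables).** Each of $\mathcal C_1$ and $\mathcal C_2$ is learnable in polynomial time. If local generators exist, the class $\{\varphi\vee\psi:\varphi\in\mathcal C_1,\ \psi\in\mathcal C_2\}$ is not.

*Proof.* Lemma 3 with $r=1$ learns $\mathcal C_2$. For $\mathcal C_1$, first conjecture $\top$ to obtain a negative point. Varying one pair of its coordinates simulates membership queries to that pair's polyhedron, as in [11]. Run Algorithm 1 for each pair. Any counterexample to the disjunction is a counterexample for some pair, which membership queries identify. Finally, every $X_z$, padded to even dimension, belongs to the combined class, whatever the value of $r$. ∎

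Weighted symbolic automata [28] add the contributions of their transitions. Over Boolean variables, any weighted sum of conjunctions is learnable in polynomial time from value and equivalence queries [7]. This fails for linear constraints.

**Corollary 3 (Weighted automata).** Assume local generators exist. For fixed $m\ge3$, every polynomial-time learner for sums of $m$ polyhedra with weights $\pm1$ and $n$ constraints in total needs $\Omega(n^{\lfloor\log_2(m+1)\rfloor-1})$ queries. In particular, two-state weighted symbolic automata with conjunctive linear guards are not learnable in polynomial time.

*Proof.* By inclusion and exclusion, $X_z$ is a signed sum of $2^r-1$ intersections of its polyhedra. For constant $r$, this changes the number of constraints by a constant factor. Apply Theorem 2 with $r=\lfloor\log_2(m+1)\rfloor$. ∎

## 5 Related Work

**Learning symbolic automata.** Drews and D'Antoni [14] introduced the question we study, of how learnability depends on the alphabet theory and behaves under composition. Their partitioning functions generalize from the characters in the observation table. Argyros and D'Antoni [5] let guard learners ask their own membership queries, and Lemma 1 follows their approach. Fisman, Frenkel and Zilles [15] study necessary conditions for efficient learning, and Hagedorn et al. [19] give an efficient algorithm for one rational variable. These works do not determine the cost of linear arithmetic in unbounded dimension.

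**Learning polyhedra.** Finding facets by binary search is due to Baum [6], Kwek and Pitt [22], and Goldberg and Kwek [16], and Lemma 2 adapts it to flags. The closest positive result is that of [22], which PAC-learns unions of disjoint polyhedra at positive distance from each other. In fixed dimension, exact algorithms are known for combinations of halfspaces on a grid [8] and for unions of boxes [24]. Without membership queries, Alman, Patel and Servedio [1] learn functions of a constant number of halfspaces in subexponential time. To our knowledge, Theorem 1 is new already for two overlapping polyhedra.

Its Boolean ancestors are the representation of $r$-term DNF by clauses of width $r$ [25], the learning of functions of $r$ terms [10], and the merging of counterexamples in Horn learning [3]. In those settings the literals are known in advance. Here some constraints may never be visible.

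**Hardness of learning.** Angluin and Kharitonov [4] showed that membership queries do not help for several classes of Boolean formulas. Theorem 2 cannot be inherited from Boolean formulas with $r$ terms, because those are easy [9]. Daniely and Vardi [13] used local generators to prove that intersections of halfspaces are hard to learn from random examples, and (3) is an encoding of the kind they use. Making a function uninformative away from a discrete set of inputs also appears in hardness proofs for neural networks [12, 13]. Our construction achieves this with $r-1$ convex sets, each of which contributes a factor of $n$ to the lower bound.

**Remaining questions.** We have not determined $\alpha(r)$ within the interval $[r-1,r]$, or removed the genericity condition for non-disjunctive automata. Our lower bound also depends on overlap. It says nothing about automata whose guards form an explicitly listed partition into convex sets, when cost is measured by the size of that partition.
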